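# Logarithmic Regret for Imprecise Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust classification system should match the best available classifier under whatever costs and class distribution turn out to apply. If it must be learned from $T$ arbitrary examples, it can fall short by a total cost of order $\sqrt T$. We show that this shortfall can be confined to a vanishing fraction of the operating conditions. For every online learnable pool of classifiers, with any finite number of classes, one deterministic forecaster has regret $O(\varepsilon^{-1}\log T)$ under all but a fraction $\varepsilon$ of the conditions, on every sequence. When regret is averaged over conditions, with no credit for negative regret, there are exactly three minimax rates: $\log T$ for finite pools, $\log^2T$ for infinite pools of finite Littlestone dimension, and $T$ otherwise. For large pools of $M$ classifiers the worst rate is $T^{1/3}\log^{2/3}M$, whatever the number of classes. Finally, finite pools retain polylogarithmic regret when the system sees only the outcomes of its own decisions. This follows from a new bound for adversarial bandits.

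**Keywords:** classification, ROC convex hull, cost-sensitive learning, online learning, Littlestone dimension, bandits

## 1 Introduction

Learning guarantees are usually stated for one cost function, fixed before the data are chosen. Provost and Fawcett (2001) argued that applications rarely supply one. They asked for a hybrid system that performs as well as the best classifier in a pool under any target conditions, and they built it from the ROC convex hull. Their construction treats two classes and assumes that error rates have been estimated well. They listed both assumptions as limitations. They also proposed tuning the hybrid from limited feedback as the environment changes.

What does robustness cost when error rates must be learned, and the data may change arbitrarily? Online learning appears to have settled the question. With two classes and equal costs, the optimal regret is of order $\sqrt{dT}$, where $d$ is the Littlestone dimension of the pool (Ben-David, Pál, & Shalev-Shwartz, 2009; Alon et al., 2021). Ashkezari and Ben-David (2026) treat more classes. Work on omniprediction obtains square-root regret for many cost functions at once (Kleinberg et al., 2023; Okoroafor, Kleinberg, & Kim, 2025).

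However, the lower bounds tailor the data to the exact costs. We show that for a learnable pool, no sequence can be this hard for more than a vanishing fraction of the costs. We assume nothing about the data: no independence, no margin, and no good classifier. Table 1 summarizes the results.

**Table 1.** Minimax regret. The last two columns are Theorems 13 and 17.

| Pool (at least two members) | Equal costs (known) | Mean over conditions | Mean over conditions, right/wrong feedback, at least 3 classes |
|---|---|---|---|
| Finite | $\Theta(\sqrt T)$ | $\Theta(\log T)$ | $O(\log^3T)$ |
| Infinite, $d<\infty$ | $\Theta(\sqrt T)$ | $\Theta(\log^2T)$ | $\widetilde\Theta(\sqrt T)$ |
| $d=\infty$ | $\Theta(T)$ | $\Theta(T)$ | $\Theta(T)$ |

We begin by defining regret across conditions and showing that selecting among classifiers cannot make it small. Next we build hybrids that do, and prove matching lower bounds. We then turn to limited feedback, and close with limitations and related work.

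### 1.1 An example

A bank should raise an alarm when the probability of fraud exceeds a break-even value $c$, which depends on its costs. Suppose its pool has two classifiers, "always alarm" and "never alarm." If fraud occurs at random with probability exactly $c$, all policies have the same expected cost. In hindsight, luck puts one classifier ahead by about $\sqrt T$. This is the standard lower bound, and it is harmless to a bank whose break-even value differs from $c$ by much more than $T^{-1/2}$.

With a richer pool, an adversary can attack many values of $c$ at once, using one group of accounts for each value. But a classifier profits from luck in one group only if it also treats the other groups correctly. It must alarm on the riskier groups and pass the safer ones. The successful classifiers therefore must be nested, like the thresholds along one ROC curve, and a learnable pool contains no long nested family. Section 3 makes this argument precise for arbitrary sequences.

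### 1.2 Basic terminology

There are $k\ge2$ classes, $[k]=\{1,\dots,k\}$. A *pool* $H$ is a set of functions from instances to $[k]$. In each of $T\ge2$ rounds, a *hybrid* sees an instance $x_t$, predicts a class $a_t$, and then sees the label $y_t$.

An *operating condition* is a matrix $\theta\in[0,1]^{k\times k}$ with zero diagonal, where $\theta(a,y)$ is the cost of predicting $a$ when the label is $y$. A change of target class distribution rescales the columns, so $\theta$ represents both costs and class distribution. The hybrid knows $H$ and $T$, and is given $\theta$ at run time. Its *regret* is

$$R(\theta)=\sum_{t=1}^T\theta(a_t,y_t)-\min_{h\in H}\sum_{t=1}^T\theta(h(x_t),y_t).$$

For a randomized hybrid, $R(\theta)$ denotes the expectation of this quantity.

A *forecast* is a probability vector $p$ on $[k]$. Write $\theta(a,p)=\sum_yp_y\theta(a,y)$. The *best response* $a(\theta,p)$ minimizes $\theta(a,p)$, with ties broken by index. The *gap* $\Delta(\theta,p)$ is the difference between the costs of the second-best and best classes.

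Consider a complete binary tree with an instance at each internal node and two distinct classes on the edges leaving it. The pool *shatters* the tree if every root-to-leaf path agrees with some member of the pool. The *Littlestone dimension* $d$ is the supremum of the depths of shattered trees (Littlestone, 1988; Daniely et al., 2015).

## 2 Evaluating performance across conditions

### 2.1 Mean regret

**Definition 1.** Let $\nu$ be a distribution on operating conditions. The *mean regret* of a hybrid on a sequence is

$$\int\max\{R(\theta),0\}\,d\nu(\theta).$$

We write $V_T(H)$ for the infimum over hybrids of the supremum over sequences of the mean regret.

The best classifier is chosen separately for each condition, and success under one condition cannot offset failure under another. We call the following three distributions *standard*.

- **Cost curve** ($k=2$). A false positive costs $c$ and a false negative costs $1-c$, with $c$ uniform on $[0,1]$.
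- **Cost matrix.** The $k(k-1)$ error costs are independent and uniform on $[0,1]$.
- **Class weights.** Every error on class $y$ costs $w_y$, with the $\ln w_y$ independent and uniform on $[-2,0]$. This is error rate under an imprecise class distribution.

In the first case, mean regret is the area by which the hybrid's cost curve rises above the lower envelope of the pool. That envelope is the dual of the ROC convex hull (Drummond & Holte, 2000).

Call a hybrid *selective* if in each round it picks a member of the pool, possibly at random, before seeing $x_t$. Examples are exponential weighting and the ROC convex hull hybrid recomputed from past data. Averaging over conditions does not help such hybrids.

**Theorem 1.** *For the cost curve distribution, there is a pool of two classifiers on which every selective hybrid has worst-case mean regret at least $\sqrt T/6$.*

**Proof:** (by construction) Let all $x_t$ and $y_t$ be independent fair bits, and let the classifiers be $x$ and $1-x$. For each $c$, both classifiers and every selective hybrid have the same expected cost. The expected regret is therefore half the expected absolute difference between the classifiers' costs.

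This difference is $\sum_t\pm(c-y_t)$, with independent fair signs. By the Khintchine and Cauchy–Schwarz inequalities, its expected absolute value is at least $(2T)^{-1/2}\,\mathbb E\sum_t|c-y_t|=\sqrt{T/8}$. Now average over $c$. $\Box$

### 2.2 Knobs

Our upper bounds need only one property of $\nu$: it must be spread along directions that break ties. We borrow Provost and Fawcett's image of a knob.

**Definition 2.** A *$\gamma$-knob* is a continuous family of conditions $\theta_c$, indexed by an interval $I$ of length at most 1, with the following property. For every forecast $p$, the interval can be cut into at most $k$ pieces, assigned distinct classes, such that

$$\theta_c(b,p)-\theta_c(a,p)\ \ge\ \gamma\cdot(\text{distance from $c$ to the nearer end of its piece})$$

whenever $c$ lies in the piece assigned to $a$ and $b\ne a$.

A distribution $\nu$ is *$\kappa$-diffuse* if there is a measure $\mu$ on $\gamma$-knobs, of total mass $\sigma$, such that $k\sigma/\gamma\le\kappa$ and $\int f\,d\nu=\int\!\int_I f(\theta_c)\,dc\,d\mu$ for all measurable $f\ge0$.

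The uniform distribution on a single knob is diffuse, so one imprecise parameter is enough.

**Lemma 2.** *The standard distributions are $4k^4$-diffuse.*

**Proof:** The cost curve is a 1-knob, because the gap is the distance from $c$ to the forecast probability of the positive class.

For cost matrices, split the cube into chords in the direction $u(a,y)=(a-y)/(k-1)$. Each chord has parameter length at most 1. Indexing chords by their entry points gives $\sigma=\sum_{a,y}|u(a,y)|\le k^2$. Along a chord the functions $\theta_c(a,p)$ are affine, and their slopes differ by at least $1/(k-1)$. Cut the chord where their minimizer changes. On the piece for $a$, the difference $\theta_c(b,p)-\theta_c(a,p)$ is affine and nonnegative. Hence we may take $\gamma=1/(k-1)$.

For class weights, the best response maximizes $w_ap_a$. Split the cube of vectors $\ln w$ into chords in the direction $u_a=2(a-1)/(k-1)$. These have parameter length at most 1, and $\sigma=\frac12\sum_au_a=k/2$. Apply the same argument to the functions $\ln(w_ap_a)$ with $p_a>0$. At distance $s\le1/2$ from the ends of the piece for $a$, it gives $w_bp_b\le e^{-2s/(k-1)}w_ap_a$. Since $w_ap_a\ge e^{-2}/k$, we may take $\gamma=1/(8k^2)$. $\Box$

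**Lemma 3.** *If $\nu$ is $\kappa$-diffuse, then $\nu\{\theta:\Delta(\theta,p)\le\varepsilon\}\le2\kappa\varepsilon$ for every forecast $p$ and every $\varepsilon\ge0$.*

**Proof:** On a knob, such a condition lies within $\varepsilon/\gamma$ of an end of one of at most $k$ pieces. $\Box$

## 3 Building hybrids with small mean regret

Throughout this section $\nu$ is $\kappa$-diffuse. Our hybrids compute a forecast $p_t$ without using $\theta$, and then predict $a(\theta,p_t)$. One run therefore serves all conditions. The forecasts are deterministic, so the bounds hold even if $y_t$ is chosen after $p_t$ is announced.

### 3.1 Finite pools

Put two instances in the same *cell* if every classifier treats them alike. There are at most $k^{|H|}$ cells.

**Theorem 4.** *For a finite pool, forecasting the past label frequencies in the current cell has mean regret at most $k^{|H|}\bigl(1+2\kappa(1+\ln T)\bigr)$.*

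**Proof:** Fix a cell, and let $q_s$ be its frequency vector after $s$ visits. By the "be the leader" inequality (Kalai & Vempala, 2005), predicting $a(\theta,q_s)$ on visit $s$ would cost no more than any constant prediction. Every classifier is constant on the cell.

The cell thus contributes at most 1 plus the number of $s\ge1$ with $a(\theta,q_{s+1})\ne a(\theta,q_s)$. Such a change requires $s\,\Delta(\theta,q_s)\le1$. By Lemma 3 this has probability at most $2\kappa/s$. $\Box$

### 3.2 Forecasting for general pools

An *expert* $e$ is a rule that computes a class $e_t$ from $x_1,\dots,x_t$. A set of experts *covers* $H$ if, for every sequence and every $h\in H$, some expert has $e_t=h(x_t)$ for all $t\le T$. A finite pool covers itself. A pool of Littlestone dimension $d$ is covered by at most $(1+kT)^d$ experts (Ben-David et al., 2009; Daniely et al., 2015).

Fix a cover of size $M$, and put $L=\ln(MT^2)$. For a condition $\theta$ and an expert $e$, with $a_t=a(\theta,p_t)$, define

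$$R_e=\sum_t\bigl[\theta(a_t,y_t)-\theta(e_t,y_t)\bigr],\qquad D_e=\sum_t\bigl[\theta(e_t,p_t)-\theta(a_t,p_t)\bigr],$$

and let $N_e$ be the number of rounds with $e_t\ne a_t$. Every term of $D_e$ is nonnegative.

The next lemma applies defensive forecasting (Vovk, Takemura, & Shafer, 2005; Chernov et al., 2010), with a mixture over learning rates as in Koolen and van Erven (2015).

**Lemma 5.** *There is a deterministic forecaster such that, on every sequence, all conditions outside a set of $\nu$-measure at most $1/T$ satisfy*

$$R_e\le\sqrt{2LN_e}-D_e\qquad\text{for every expert }e.\tag{1}$$

**Proof:** (by construction) Let $\lambda_n=\sqrt{2L/n}$ and

$$S_t(\theta)=\frac1{MT}\sum_e\sum_{n=1}^T\exp\Bigl(\lambda_n(R_e+D_e)-\tfrac12\lambda_n^2N_e\Bigr),$$

where $R_e$, $D_e$ and $N_e$ are computed over the first $t$ rounds. We maintain $\int S_t\,d\nu\le1$, which holds for $t=0$.

In round $t$, let $F(p,y)$ be the value of $\int S_t\,d\nu$ that would result from forecast $p$ and label $y$. By Lemma 3, for each $p$ the best response is unique for almost every $\theta$. Bounded convergence then shows that $F$ is continuous in $p$.

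The increment of $R_e+D_e$ vanishes if $e_t=a_t$. Otherwise it has mean zero when $y$ is drawn from $p$, and it ranges over an interval of length at most 2. Hoeffding's lemma gives $\sum_yp_yF(p,y)\le1$.

Put $\psi_y(p)=\max\{F(p,y)-1,0\}$. By Brouwer's theorem, the map $p\mapsto(p+\psi)/(1+\sum_y\psi_y)$ has a fixed point, at which $\psi=p\sum_y\psi_y$. If $\psi\ne0$ there, then $F(p,y)>1$ throughout the support of $p$, which is impossible. So $\psi=0$, and we take this point as $p_t$.

By Markov's inequality, $S_T(\theta)\le T$ outside a set of measure at most $1/T$. For these conditions every exponential in the sum is at most $e^L$. Taking $n=N_e$ gives (1). If $N_e=0$, both sides of (1) are zero. $\Box$

### 3.3 Chains and critical settings

Inequality (1) permits large regret only if some classifier stays close to the best response while many forecasts are nearly tied. We now show that this cannot happen at many settings of a knob.

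**Definition 3.** Classifiers $h_1,\dots,h_m$ form a *chain* if for each $i<m$ there is an instance $x$ such that the sets $\{h_1(x),\dots,h_i(x)\}$ and $\{h_{i+1}(x),\dots,h_m(x)\}$ are disjoint. Let $\tau$ be the supremum of the lengths of chains in $H$.

The distinct classifiers obtained by thresholding one scoring model form a chain. The following is a version of the familiar relation between thresholds and Littlestone dimension (see Alon et al., 2019).

**Lemma 6.** *If $H$ has Littlestone dimension $d<\infty$, then $\tau<(2k)^{d+1}$.*

**Proof:** We show by induction that a chain of length $(2k)^j$ shatters a tree of depth $j$. The case $j=0$ is trivial. Otherwise, place at the root an instance that separates the two halves of the chain. In each half, at least $(2k)^{j-1}$ members agree on this instance, and the two common labels differ. Subsequences of chains are chains, so the induction hypothesis supplies both subtrees. $\Box$

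Fix a knob, a sequence of instances, and any sequence of forecasts. The *cut points* of round $t$ are the ends of the pieces for $p_t$, including the ends of $I$. We disregard the finitely many settings $c$ that are cut points. At any other setting, $a_t(c)=a(\theta_c,p_t)$ is the class assigned to the piece containing $c$.

**Definition 4.** For real $n,\delta>0$, a setting $c$ is *$(n,\delta)$-critical* if

1. at least $n$ rounds have a cut point at distance less than $\delta$ from $c$, and
2. some $h\in H$ has $h(x_t)\ne a_t(c)$ in at most $8n$ rounds.

**Lemma 7.** *The $(n,\delta)$-critical settings have Lebesgue measure at most $k\delta\min\{2T/n,\ 130\tau\}$.*

**Proof:** For each round, the settings within $\delta$ of a cut point have measure at most $2k\delta$. Summing over rounds gives the first bound.

For the second bound, discard the settings within $\delta$ of the ends of $I$. Among the remaining critical settings, take a maximal set $c_1<\dots<c_m$ with spacing at least $2\delta$. The critical settings have measure at most $4\delta m+2\delta$. It suffices to prove that $m\le32k\tau$.

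Let $U_i$ be the set of rounds with a cut point in $(c_i-\delta,c_i+\delta)$, and let $h_i$ be the classifier that Definition 4 provides for $c_i$. Then $|U_i|\ge n$. These intervals are disjoint, and each round has at most $k-1$ interior cut points. So each round belongs to at most $k-1$ of the sets $U_i$.

Draw $t_i$ uniformly from $U_i$ for each $i$. Say that $j$ *conflicts* with $i\ne j$ if $h_j(x_{t_i})\ne a_{t_i}(c_j)$. For fixed $j$, at most $8n$ rounds can cause a conflict, and each is drawn at most $(k-1)/n$ times in expectation. Hence some choice of the $t_i$ produces at most $8(k-1)m$ conflicts in all.

For that choice, the undirected conflict graph has average degree at most $16(k-1)$. By Turán's theorem it has an independent set $J$ with $|J|\ge m/(16k)$.

Take $i\in J$. Round $t_i$ has a cut point that lies to the right of every $c_j$ with $j<i$, and to the left of every $c_j$ with $j>i$. Pieces on opposite sides of this point are assigned different classes. Also $h_j(x_{t_i})=a_{t_i}(c_j)$ for every other $j\in J$. Therefore the sets

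$$\{h_j(x_{t_i}):j\in J,\ j<i\}\quad\text{and}\quad\{h_j(x_{t_i}):j\in J,\ j>i\}$$

are disjoint. List $J$ in increasing order. The classifiers in odd positions form a chain, separated by the instances in even positions. Thus $\tau\ge|J|/2\ge m/(32k)$. $\Box$

### 3.4 Few conditions have large regret

**Theorem 8.** *On every sequence and for every $r>0$, the forecaster of Lemma 5 satisfies*

$$\nu\{\theta:R(\theta)>r\}\ \le\ \frac1T+\kappa\min\Bigl\{\frac{1040\,\tau L}{r},\ \frac{37\,TL^2}{r^3}\Bigr\}.$$

**Proof:** Fix a knob, and suppose that $\theta_c$ satisfies (1) and has regret greater than $r$. Let $e$ be an expert that agrees with a best classifier for $\theta_c$. By (1), $N_e>r^2/(2L)$ and $D_e<\sqrt{2LN_e}$. For $j\ge0$ put

$$n_j=\frac{4^jr^2}{4L},\qquad\delta_j=\frac{4L}{\gamma\,2^jr},$$

and choose $j$ so that $2n_j<N_e\le8n_j$. Then

$$D_e/N_e<\sqrt{L/n_j}=\gamma\delta_j/2.$$

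So at least half of the $N_e$ rounds of disagreement contribute less than $\gamma\delta_j$ each to $D_e$. By Definition 2, each such round has a cut point at distance less than $\delta_j$ from $c$. Hence $c$ is $(n_j,\delta_j)$-critical.

By Lemma 7, the measure of all such settings is at most each of

$$\sum_{j\ge0}130k\tau\delta_j=\frac{1040\,k\tau L}{\gamma r}\qquad\text{and}\qquad\sum_{j\ge0}\frac{2k\delta_jT}{n_j}\le\frac{37\,kTL^2}{\gamma r^3}.$$

Integrate over knobs, and add the conditions where (1) fails. $\Box$

**Corollary 9.** *The mean regret of this forecaster is at most*

$$2+\min\bigl\{1040\,\kappa\tau L\ln T,\ \ 5(\kappa TL^2)^{1/3}\bigr\}.$$

*For a fixed pool of finite Littlestone dimension, the mean regret is $O(\log^2T)$. Moreover, for every $\varepsilon\in(0,1)$, the regret is $O(\varepsilon^{-1}\log T)$ outside a set of conditions of measure at most $\varepsilon$.*

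**Proof:** Regret is at most $T$, so integrate Theorem 8 over $0<r\le T$. For the first bound, replace the probability by 1 when $r\le1$. For the second, use $\int_0^\infty\min\{1,A/r^3\}\,dr=\frac32A^{1/3}$.

If $d<\infty$, then $\tau$ is finite by Lemma 6, and $L=O(\log T)$. The last claim follows from Theorem 8 when $\varepsilon\ge2/T$, and from $R\le T$ otherwise. $\Box$

Conditions have $k(k-1)$ dimensions, which led Provost and Fawcett to question the efficiency of multi-class hulls. Here, for a given $\tau$ and $L$, that dimension costs only the polynomial factor $\kappa$ in regret.

## 4 Demonstration of optimality

In this section $\nu$ is standard. The lower bounds apply to all hybrids, including randomized ones and ones that learn differently for each $\theta$.

### 4.1 Reduction to two classes

Fix classes $a$ and $b$, call them negative and positive, and consider sequences that use only these labels. There is an $\varepsilon>0$, depending only on $k$, and a set of conditions with these properties:

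- No third class is a cheaper prediction than $a$ on either label.
- $\theta(b,a)=sc$ and $\theta(a,b)=s(1-c)$, with $s\ge\varepsilon$.
- The measure induced on $c$ has density at least $\varepsilon$ on $[1/4,3/4]$.

For the cost curve and class weights, take all conditions. For cost matrices, require $1/4\le s\le1/2$ and all other error costs at least $1/2$.

On this set we may assume that the hybrid predicts only $a$ or $b$. Code the labels as $y=0$ and $y=1$, and divide costs by $s$. A positive prediction then costs $c-y$ more than a negative one. If some random sequence forces expected regret at least $\rho(c)\ge0$ for every hybrid and every $c$, it follows that

$$V_T(H)\ge\varepsilon^2\int_{1/4}^{3/4}\rho(c)\,dc.\tag{2}$$

We also use a standard *testing bound*. If $p,q\in[1/8,7/8]$ and $n(p-q)^2\le1/16$, then any test between coins of bias $p$ and $q$ from at most $n$ tosses has error probabilities summing to at least $2/5$. This follows from Pinsker's inequality and $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$.

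### 4.2 The three rates

**Lemma 10.** *If $|H|\ge2$, then $V_T(H)=\Omega(\log T)$. If $d=\infty$, then $V_T(H)=\Omega(T)$.*

**Proof:** Repeat an instance on which two classifiers predict different classes $a$ and $b$. Draw $p$ uniformly from $[0,1]$, and make the labels independently positive with probability $p$. A prediction other than the best response to $p$ has expected excess cost $|p-c|$. Pair the values $p=c\pm u$ and apply the testing bound. For $c\in[1/4,3/4]$, round $t$ contributes at least

$$\int_0^{1/(8\sqrt t)}\tfrac25u\,du=\frac1{320t}.$$

The first claim follows from (2).

For the second, follow a uniformly random path in a shattered tree of depth $T$. Some classifier has cost zero. In each round, the hybrid's expected cost is at least half the smallest error cost. $\Box$

The next lemma adapts a Ramsey argument used for two classes by Li et al. (2022).

**Lemma 11.** *If $H$ is infinite and $d<\infty$, there are classes $a\ne b$, instances $z_0,z_1,\dots$ and classifiers $h_0,h_1,\dots$ in $H$ such that $h_i(z_i)=b$ and $h_j(z_i)=a$ for all $j\ne i$.*

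**Proof:** Choose an instance $z_0$ on which the pool disagrees, a label that infinitely many members assign to it, and a member $h_0$ that assigns a different label. Keep only the members that assign the chosen label, and repeat.

By pigeonhole and Ramsey's theorem, we can pass to an infinite subsequence on which $h_j(z_i)$ equals $a$ for $j>i$, equals $b\ne a$ for $j=i$, and equals some fixed $a'$ for $j<i$. If $a'\ne a$, then $h_1,h_3,h_5,\dots$ contains arbitrarily long chains, separated by $z_2,z_4,\dots$. This contradicts Lemma 6. $\Box$

**Lemma 12.** *If $H$ is infinite and $d<\infty$, then $V_T(H)=\Omega(\log^2T)$.*

**Proof:** (by construction) Let $B=\lfloor T^{1/3}\rfloor$. For each $n\le B$, form $B$ blocks of $n$ rounds. Give each block its own instance $z_i$ from Lemma 11, with $i\ge1$, and use $z_0$ in the remaining rounds. Let all labels be independent fair bits.

Consider $c=1/2+\delta$ with $T^{-1/20}\le\delta\le1/6$. No hybrid has lower expected cost than always predicting negative. The pool contains a classifier that always predicts negative on this sequence. For each block, it also contains one that predicts positive on that block alone, and so saves the sum of $y_t-c$ over the block.

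Let $n=\lfloor\ln T/(360\delta^2)\rfloor$. For large $T$, uniformly in $\delta$, we have $n+1\le T^{1/5}$ and $\delta n\ge\ln T/(720\delta)\ge1$. Put $m=\lceil n/2+2\delta n\rceil$, so that $m/n\le1/2+3\delta$. By the usual entropy bound on binomial coefficients, a block of length $n$ has exactly $m$ positives with probability at least

$$\frac{e^{-n\,\mathrm{KL}(m/n\,\|\,1/2)}}{n+1}\ge\frac{e^{-36\delta^2n}}{n+1}\ge T^{-3/10}.$$

Since $BT^{-3/10}\to\infty$, for large $T$ some such block exists with probability at least $1/2$. It saves at least $\delta n$. We may therefore take $\rho(1/2+\delta)=\ln T/(1440\delta)$ in (2), and the integral over $\delta$ is $\Omega(\log^2T)$. $\Box$

Our main result now follows.

**Theorem 13.** *Let $k\ge2$, let $\nu$ be standard, and let $H$ be any pool with at least two members. Then, with constants depending on $H$ and $k$,*

$$V_T(H)=\begin{cases}\Theta(\log T)&\text{if $H$ is finite,}\\ \Theta(\log^2T)&\text{if $H$ is infinite and has finite Littlestone dimension,}\\ \Theta(T)&\text{otherwise.}\end{cases}$$

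*The upper bounds hold for every diffuse $\nu$.*

**Proof:** The upper bounds follow from Lemma 2, Theorem 4, Corollary 9 and $R\le T$. The lower bounds are Lemmas 10 and 12. $\Box$

### 4.3 Large pools

Thresholding many scoring models can produce more classifiers than there are examples. The second bound of Corollary 9 is then sharp.

**Theorem 14.** *Fix $k$ and a standard $\nu$. For $4\le T\le M\le2^T$, the supremum of $V_T(H)$ over pools of at most $M$ classifiers is $\Theta(T^{1/3}\log^{2/3}M)$.*

**Proof:** Corollary 9 gives the upper bound, since $L\le3\ln M$.

For the lower bound, take positive integers $\ell,m$ with $\ell m^3\le T$. Divide $[1/4,1/2]$ into equal intervals $I_1,\dots,I_m$, in increasing order. Create $\ell$ instances at each level $j\le m$. Give each instance an independent bias, chosen uniformly from the two ends of $I_j$, and present it $m^2$ times with independent labels of that bias. Fill the remaining rounds with a negative example on which all classifiers are correct.

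The pool consists of the classifiers that, for some $j$, are negative below level $j$, positive above it, and arbitrary on it. It has at most $m2^\ell$ members.

If $c$ lies in the middle half of $I_j$, the best response to the biases belongs to the pool. By the testing bound, each of the $\ell m^2$ predictions at level $j$ differs from it with probability at least $1/5$. Each difference has expected cost at least $1/(16m)$. So we may take $\rho(c)=\ell m/80$ on a set of measure $1/8$, and (2) gives $V_T(H)=\Omega(\ell m)$.

Finally, choose $\ell=\lfloor\frac12\log_2M\rfloor$ and $m=\lfloor(T/\ell)^{1/3}\rfloor$, so that $m2^\ell\le M$. $\Box$

With $\ell=1$ the pool is a chain of length $m+1$. Thus the linear dependence on $\tau$ in Corollary 9 is also necessary, up to logarithmic factors.

## 5 Learning from minimal feedback

A deployed system often sees only the consequences of its own actions. We consider two such settings.

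- **Alarms only**, with the cost curve distribution. The label is revealed only after a positive prediction (Helmbold, Littlestone, & Long, 2000).
- **Right/wrong**, with class weights. The system learns only whether its prediction was correct.

In both, the system observes a *gain* in $[0,1]$, which equals a function of the label and the condition minus the cost incurred. In the first setting an alarm gains $y$ and a pass gains $c$. In the second, predicting $a$ gains $w_a$ if correct and 0 otherwise. Within a cell, both are adversarial bandit problems.

### 5.1 A bound in terms of leads

Let $g_1,g_2,\ldots\in[0,1]^k$ be gain vectors, fixed in advance, and let $G_t(a)=\sum_{s\le t}g_s(a)$. The *lead* $\Gamma_t$ is the difference between the two largest entries of $G_t$.

Table 2 gives a variant of Exp3.P (Auer et al., 2002). The new ingredient is step 1, which lowers the learning rate whenever doing so is almost free. Put $\Lambda=\ln(2kT^2)$. The algorithm maintains vectors $\widehat G$ and $W$, from which it computes

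$$U_\eta(a)=\widehat G(a)+\eta W(a),\qquad\Phi_\eta=\frac1\eta\ln\sum_ae^{\eta U_\eta(a)}.$$

**Table 2.** Algorithm for learning from observed gains.

> Start with $\widehat G=W=0$ and $\eta=1/(4k)$. In each round $t$:
>
> 1. While $\eta>1/T$ and at most one $a$ has $U_{\eta/2}(a)\ge\Phi_\eta-2\Lambda/\eta$, halve $\eta$.
> 2. Put $v_a=e^{\eta(U_\eta(a)-\Phi_\eta)}$ and $\pi_a=(1-2k\eta)v_a+2\eta$. Draw $a_t$ from $\pi$.
> 3. Add $g_t(a_t)/\pi_{a_t}$ to $\widehat G(a_t)$. Add $1/\pi_a$ to $W(a)$ for every $a$.

**Theorem 15.** *On every sequence of $n\le T$ gain vectors, the algorithm of Table 2 satisfies*

$$\max_aG_n(a)-\mathbb E\sum_{t=1}^ng_t(a_t)\ \le\ 140\,k\Lambda\sum_{t=0}^{n-1}\frac1{1+\Gamma_t}.$$

**Proof:** Let $\eta_t$ be the rate used in round $t$. We bound regret by the rates, and then the rates by the leads.

*Regret in terms of rates.* The potential $\Phi_\eta$ starts at $4k\ln k$. When $\eta$ is halved, every $U_{\eta/2}(a)$ is at most $\Phi_\eta$, and all but one are below $\Phi_\eta-2\Lambda/\eta$. Hence

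$$\Phi_{\eta/2}\le\Phi_\eta+\frac2\eta\ln(1+ke^{-\Lambda})\le\Phi_\eta+\frac1T.$$

All halvings together add at most 1.

Let $\xi_a$ be the increase in $U_\eta(a)$ at step 3. Then $0\le\xi_a\le2/\pi_a\le1/\eta$. Since $e^x\le1+x+x^2$ for $x\le1$, the potential increases by at most $\sum_av_a\xi_a+\eta\sum_av_a\xi_a^2$. Now $v_a\le(1+4k\eta)\pi_a\le2\pi_a$, so

$$\sum_av_a\xi_a\le(1+4k\eta)\bigl(g_t(a_t)+k\eta\bigr)\le g_t(a_t)+6k\eta.$$

Also $\sum_av_a\xi_a^2\le4\sum_a\xi_a$, which has conditional expectation at most $6k$. The final potential is at least each $\widehat G(a)$, and $\widehat G(a)$ has expectation $G_n(a)$. So the regret is at most

$$4k\ln k+1+12k\,\mathbb E\sum_t\eta_t.\tag{3}$$

*Rates in terms of leads.* Fix a class $a$ and a possible rate $\eta>1/T$. While the algorithm's rate is at least $\eta$, we have $\pi_a\ge2\eta$. The increment of $\widehat G(a)-G_t(a)$ then has conditional mean zero, variance at most $1/\pi_a$, and magnitude at most $1/(2\eta)$. Therefore both processes

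$$\exp\bigl(\pm\eta(\widehat G(a)-G_t(a))-\eta^2W(a)\bigr),$$

stopped before the first round with a smaller rate, are supermartingales. There are at most $2kT$ such processes. By Ville's inequality, with probability at least $1-1/T$, every round $t$ begins with

$$|\widehat G(a)-G_{t-1}(a)|\le\eta W(a)+\Lambda/\eta\quad\text{for all }a,\tag{4}$$

where $\eta=\eta_t$, provided that $\eta_t>1/T$.

Suppose this event holds and $\eta=\eta_t>1/T$. Because step 1 has stopped, two classes satisfy

$$\widehat G(a)+\tfrac12\eta W(a)\ge\Phi_\eta-2\Lambda/\eta.$$

Every class satisfies $\widehat G(a)+\eta W(a)\le\Phi_\eta$. Subtracting shows that these two have $\eta W(a)\le4\Lambda/\eta$. By (4), they both have $G_{t-1}(a)\ge\Phi_\eta-9\Lambda/\eta$, whereas every class has $G_{t-1}(a)\le\Phi_\eta+\Lambda/\eta$. So $\Gamma_{t-1}\le10\Lambda/\eta$, and

$$\eta_t\le\frac{11\Lambda}{1+\Gamma_{t-1}}.$$

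This also holds when $\eta_t\le1/T$, since $\Gamma_{t-1}\le T-1$. The failure event adds at most 3 to (3). Substitute into (3), and use $\Gamma_0=0$ to absorb the additive terms. $\Box$

Gap-dependent guarantees such as those of Seldin and Slivkins (2014) and Zimmert and Seldin (2021) assume a persistently best arm, or a bounded corruption of such a problem. In Theorem 15 the leader may change any number of times.

### 5.2 Which pools keep a fast rate

**Corollary 16.** *In both feedback settings, every finite pool has minimax mean regret $O(\log^3T)$.*

**Proof:** Run Table 2 separately in each cell. After $s\ge1$ visits the lead is $s\Delta(\theta,q_s)$, where the frequency vector $q_s$ does not depend on $\theta$. By Lemma 3,

$$\int\frac{d\nu}{1+s\Delta(\theta,q_s)}\le\frac1s+\int_{1/s}^1\frac{2\kappa}{su}\,du=\frac{1+2\kappa\ln s}{s}.$$

Sum over $s$ and apply Theorem 15. $\Box$

The same calculation applies to any adversarial bandit problem in which each arm carries a fixed, known price per pull. On every gain sequence, the positive part of the regret, averaged over prices in $[0,1]^k$, is $O(\log^3T)$. Indeed, for each pair of arms, the prices that bring their average net gains within $\varepsilon$ of each other have measure at most $2\varepsilon$.

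**Theorem 17.** *With right/wrong feedback and $k\ge3$, the minimax mean regret is $O(\log^3T)$ for finite pools. It is $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$ for infinite pools of finite Littlestone dimension. It is $\Theta(T)$ for all other pools.*

**Proof:** Corollary 16 and Lemma 10 give the first and last cases. In the middle case, Exp4 has regret $O(\sqrt{kT\log M})$ against $M$ experts (Auer et al., 2002). Applying it to a cover gives the upper bound.

For the lower bound, let $n=\lfloor\sqrt T\rfloor$ and present each of $z_1,\dots,z_n$ from Lemma 11 a total of $n$ times. Fill the remaining rounds with $z_0$, labeled $a$. Ordinary instances receive label $a$, label $b$ or a fixed third label, independently, with probabilities $(0.4,0.3,0.3)$. With probability $1/2$, one of $z_1,\dots,z_n$ is chosen uniformly to be *special*, and has probabilities $(0.4,0.6,0)$ instead.

Restrict to weights in $[0.9,1]^k$, a set of positive measure. On an ordinary instance, any prediction other than $a$ loses at least $0.06$ in expectation. On a special instance $b$ is best, and predicting $a$ loses at least $0.14$. The best response always belongs to the pool.

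Let $q_i$ be the probability that the hybrid ever departs from $a$ on $z_i$ when no instance is special. Predicting $a$ yields the same feedback distribution on both kinds of instance, so this probability is also $q_i$ when $z_i$ is special. The expected regret is at least

$$\frac12\sum_{i=1}^n0.06\,q_i+\frac1{2n}\sum_{i=1}^n0.14\,n(1-q_i)\ \ge\ 0.03\,n.\qquad\Box$$

## 6 Limitations and future work

Our guarantees concern most conditions. The exceptional conditions depend on the sequence, and an adversary who knows a user's exact costs can still force square-root regret, as in Section 1.1. The exceptional set also depends on the horizon, so Corollary 9 does not bound regret at all times simultaneously.

We have not addressed computation. Lemma 5 uses a fixed point and a possibly large cover. The constants in Theorem 4 and Corollary 16 are exponential in $|H|$, although with full feedback Corollary 9 gives a nearly linear dependence for one more factor of $\log T$. We have not determined the exact power of the logarithm in Corollary 16, or classified infinite pools under alarms-only feedback.

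The closest earlier work is on omniprediction (Gopalan et al., 2022). The area under a cost curve is proportional to the Brier score, for which fast rates against a single comparator are classical. Mean regret is more demanding, because both the choice of comparator and the positive part lie inside the integral.

For binary outcomes, Okoroafor (2026) and Liu, Luo, and Ratliff (2026) obtain regret $\widetilde O(T^{1/3}\log^{2/3}M)$ for families of Lipschitz or mixable proper losses. Both offset a variance term by a negative drift term, as (1) does. Liu et al. also integrate over thresholds, and their lower bound uses evenly spaced biases. We regard the two-class upper bound in Theorem 14 as essentially implicit in their methods. The extension to any number of classes, the chain argument behind the logarithmic rates, Theorem 13, and the results of Section 5 are, to our knowledge, new.

Other routes to better regret change the problem. Neu and Zhivotovskiy (2020) allow the system to abstain at a discount. Smoothed online learning perturbs the data in every round (Rakhlin, Sridharan, & Tewari, 2011). Here the system must always decide, the data are arbitrary, and the only imprecision is in one condition that stays fixed throughout the run.

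## 7 Conclusion

Imprecise costs are usually seen as an obstacle to building classifiers, but they also limit what a bad sequence of data can do. For every online learnable pool, a single forecaster matches the best classifier to within logarithmic regret under most conditions. Whether the pool is finite, and whether its Littlestone dimension is finite, together determine the order of the mean regret.

Reaching these rates requires combining the classifiers' outputs, since selecting among them leaves square-root regret. For finite pools, polylogarithmic regret requires no feedback beyond the outcomes of the system's own decisions.
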